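# On the Minimax Regret of Partial Service Hosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a service provider that rents edge resources to host part of its service under i.i.d. requests of unknown rate. Existing regret bounds for this problem deteriorate as hosting levels are added. We ask whether a finer choice of levels really makes learning harder, and show that it makes learning easier. For a known horizon $T$ long enough for hosting to pay off, a fetch cost $M$, and $K$ equally spaced levels on a smooth, strongly convex service cost curve, the minimax regret is
$$\Theta\left(\frac{\sqrt T+(MT)^{1/3}}{K}+\Big(\frac{M^2}{T}\Big)^{1/3}+\log^2M+\log T\right).$$
No other placement of $K$ levels does better, and a deterministic policy attains the bound. When every fraction can be hosted, the minimax regret therefore *falls* from $M^{1/3}$ to $\log^2M$ as $T$ grows from order $M$ to $M^2$. From that horizon on, we also determine its exact leading constant. Finally, the optimal regret averaged over the request rate has the same order for every set of levels.

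## 1. Introduction

A latency-sensitive service can be brought closer to its users by renting space on an edge server. Often it is enough to move a part of it, such as the most requested portion of a database. The provider pays rent for the hosted part, a latency cost for what remains in the cloud, and a fetch cost whenever the hosted part grows.

Prakash, Karamchandani and Moharir [1] analyze the regret of this problem with $K$ hosting levels. For i.i.d. requests, they give their Wait then Follow the Perturbed Leader (W-FTPL) policy a bound that is polylogarithmic in the fetch cost $M$ but diverges as the costs of two levels approach each other. Their gap-free bound is $O(K^2M\sqrt T)$. Both bounds suggest that the service should be divided coarsely.

This raises a design question: *into how many pieces should a service be divided if the request rate has to be learned?* The answer depends on a particular feature of the model in [1], namely that the oracle also pays for its fetch. The oracle spreads this payment over all $T$ slots. A learner that waits has fewer slots in which to recover it, so waiting is costly even for a piece of the service that only breaks even.

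### 1.1 Our Contributions

We determine the minimax regret up to a constant factor, jointly in $T$, $M$ and $K$. The upper bound is attained by a policy that we call Follow the Cautious Leader (FTCL), which changes its hosting level $O(\log T)$ times. For a continuum of levels and $T\ge M^2$, we show that the minimax regret is asymptotic to $\Gamma(\log^2M+\frac12\log T)$, with $\Gamma$ explicit.

We also explain why levels help: they spread regret over more request rates without changing the order of its average. Lastly, we show that our rates cannot be attained without knowledge of the horizon.

### 1.2 Related work

The hosting model and the Retro-Renting (RR) policy appear in [2]. Apart from [1], gap-free regret bounds follow from general methods. Expert algorithms with switching costs give $O(\sqrt{MT\log K})$ [3, 4]. Logarithmic-regret methods for curved losses [5] take steps of order $1/t$, which leads to bounds of order $M\log T$. None of these is sublinear when $M$ is proportional to $T$, where we obtain $T^{2/3}/K+T^{1/3}$.

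The closest result in spirit is due to Jia, Li and Ravi [6]. They prove a $\Theta(\log^2T)$ regret for one-parameter pricing when prices may only decrease. Their policy follows the cautious end of a confidence interval over geometrically growing phases, and we use the same idea. Their model has no movement cost, so the cube-root terms and the dependence on $M$ do not arise. Qi, Ahn and Sinha [7] study costly capacity adjustment with demand learning through a Bayesian dynamic program and asymptotically optimal heuristics.

Several of our tools are classical. Cube-root scaling caused by a sampling cost goes back at least to Chernoff [8]. Kullback–Leibler confidence bounds with decreasing confidence levels, and squared logarithms in Bayes risks, appear in the work of Lai [9, 10]. Lazy projection onto an interval is used in [11], and splitting a multi-level rental problem into two-level problems is used in [12].

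## 2. System Setup

We use the model of [1], with requests and costs divided by the maximum number of arrivals per slot.

*Request arrivals*: The arrivals $r_1,\dots,r_T\in[0,1]$ are i.i.d. with unknown law $\nu$ and mean $\mu$. Our lower bounds use only Bernoulli laws.

*Hosting levels*: The set of levels $\mathcal A\subset[0,1]$ has $K$ elements and contains $0$ and $1$. The service cost $g$ is strictly decreasing on $\mathcal A$, with $g(0)=1$ and $g(1)=0$. We also allow $\mathcal A=[0,1]$ with $g$ convex and continuous, and then write $K=\infty$.

*Costs*: A policy, which may be randomized, chooses $\rho_t\in\mathcal A$ before seeing $r_t$. With $\rho_0=0$, it pays
$$c\rho_t+g(\rho_t)r_t+M(\rho_t-\rho_{t-1})^+$$
in slot $t$. The policy knows every parameter except $\nu$.

**Assumption 1.** For fixed $c,\eta,S>0$, we have $M\ge1$, $c+M/T\le1-\eta$, and $1-g(\alpha)\le S\alpha$ on $\mathcal A$.

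This assumption is in force throughout. Its second condition says that, at peak load, hosting the whole service repays its rent and fetch with some margin. It implies $T>M$. The next assumption is used only where stated.

**Assumption 2.** The cost $g$ is a fixed decreasing $C^2$ function on $[0,1]$ with $g''>0$. The set $\mathcal A$ is either $\{0,\frac1{K-1},\dots,1\}$ or $[0,1]$.

*Performance metrics*: As in [1], the regret of a policy $\mathcal P$ is
$$\mathcal R^{\mathcal P}(T,\nu)=\mathbb E[\text{total cost}]-\min_{\alpha\in\mathcal A}\{c\alpha T+g(\alpha)\mu T+M\alpha\}.$$
The worst-case, minimax and average regrets are
$$\mathcal R^{\mathcal P}(T)=\sup_\nu\mathcal R^{\mathcal P}(T,\nu),\qquad \mathcal R^*(T)=\inf_{\mathcal P}\mathcal R^{\mathcal P}(T),\qquad \overline{\mathcal R}^{\mathcal P}(T)=\int_0^1\mathcal R^{\mathcal P}(T,\mathrm{Ber}(\mu))\,d\mu .$$

*Notations*: Logarithms are natural, and $\mathrm{kl}$ is the Bernoulli relative entropy. The constants $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, never depend on $T,M,K$ or $\nu$. They may depend on $c,\eta,S$, on fixed tuning parameters, and, under Assumption 2, on $g$. Let
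$$\varepsilon=\frac MT,\qquad n=\min\Big\{T,\Big(\frac{T^2}M\Big)^{2/3}\Big\},\qquad H=\frac T{\sqrt n},\qquad Q=\frac Tn+\log^2M+\log T .$$
Thus $n>1$, $H=\max\{\sqrt T,(MT)^{1/3}\}$ and $T/n=\max\{1,(M^2/T)^{1/3}\}$. The horizon is *long* if $T\ge M^2$, in which case $n=T$ and $\varepsilon n\le H$. Otherwise it is *short*, and then $n<T$ and $\varepsilon n=H$.

*Layers*: Let $\bar g$ be the lower convex envelope of $g|_{\mathcal A}$, and let $-s(x)$ be its right derivative at $x\in[0,1)$. Then $s$ is nonincreasing, $0<s\le S$ and $\int_0^1s=1$. We say that *layer* $x$ is hosted in slot $t$ if $\rho_t>x$. Its threshold and gap are
$$\theta(x)=\frac{c+\varepsilon}{s(x)},\qquad \Delta(x)=\mu-\theta(x).$$
A layer is *misplaced* if it is hosted and $\Delta\le0$, or not hosted and $\Delta>0$. For a given layer, let $N$ count the slots in which it is hosted, $W$ the slots in which it is misplaced, and $F$ its fetches. Define
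$$\ell_x=\mathbb E\big[s|\Delta|W+MF-\varepsilon N\big].$$
This is nonnegative, because
$$MF-\varepsilon N\ge\varepsilon(T-N)\mathbf 1\{F\ge1\}.\tag{1}$$

**Lemma 1.** Every policy satisfies $\mathcal R^{\mathcal P}(T,\nu)\ge\int_0^1\ell_x\,dx$. Equality holds if the policy uses only levels at which $g=\bar g$.

The proof is in the Appendix, which also states the standard inequalities (F1)–(F4) used below.

## 3. Policies

*Our Policy*: For an assumed rate $m\in[0,1]$, let $a(m)$ be the smallest minimizer of $(c+\varepsilon)\alpha+mg(\alpha)$ over $\mathcal A$. At this level $g=\bar g$, and the hosted layers are exactly those with $\theta(x)<m$.

FTCL starts from $m=0$ and moves $m$ only as far as a confidence interval forces it to. Fix $q\in(1,2]$. Let $t_0=1$ and $t_{k+1}=\lceil qt_k\rceil$, and let $J$ be the last index with $t_J<n$. For $0\le k\le J$, set
$$\beta_k=\begin{cases}\max\{0,\log(M/\sqrt{t_k})\}&\text{if the horizon is long,}\\ 2\log(n/t_k)&\text{if it is short.}\end{cases}$$

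> **Algorithm 1: Follow the Cautious Leader (FTCL)**
>
> Set $m\leftarrow0$. In every slot, host $a(m)$.
>
> At the end of slot $t_k$, for $k=0,\dots,J$, perform *review* $k$:
>
> 1. Compute the mean $\hat\mu_k$ of $r_1,\dots,r_{t_k}$.
> 2. Let $[L_k,U_k]=\{p\in[0,1]:t_k\,\mathrm{kl}(\hat\mu_k,p)\le\beta_k\}$.
> 3. Set $m\leftarrow\max\{m,L_k\}$.
> 4. If the horizon is long, set $m\leftarrow\min\{m,U_k\}$.

W-FTPL has one waiting period for the whole service, whereas FTCL has one for each layer. On a short horizon, FTCL never evicts and stops learning by slot $n$. At that point the cost $\varepsilon n$ of having waited equals the cost $T/\sqrt n$ of the remaining uncertainty.

## 4. Main Results and Discussion

### 4.1 Minimax Regret Analysis

**Theorem 1 (Order of the minimax regret).**

(a) For every set of $K$ levels and every policy, $\mathcal R^{\mathcal P}(T)\gtrsim H/K+Q$.

(b) For every set of levels, $\mathcal R^{\mathrm{FTCL}}(T)\lesssim H$.

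(c) Under Assumption 2, $\mathcal R^{\mathrm{FTCL}}(T)\lesssim H/K+Q$. Hence, for $2\le K\le\infty$,
$$\mathcal R^*(T)\asymp\frac{\sqrt T+(MT)^{1/3}}{K}+\Big(\frac{M^2}{T}\Big)^{1/3}+\log^2M+\log T .$$

Adding levels thus lowers the regret, even though it also gives the oracle more choice. Order $H/Q$ levels are necessary and sufficient to match the continuum. Some special cases follow.

| Horizon | Regret, fixed $K$ | Regret, $K=\infty$ | Levels needed |
|---|---|---|---|
| $T\asymp M$ | $M^{2/3}$ | $M^{1/3}$ | $M^{1/3}$ |
| $T\asymp M^{3/2}$ | $M^{5/6}$ | $M^{1/6}$ | $M^{2/3}$ |
| $T\ge M^2$ | $\sqrt T$ | $\log^2M+\log T$ | $\sqrt T/(\log^2M+\log T)$ |

For $K=\infty$, the total regret decreases polynomially with the horizon over a wide range. The reason is that a longer horizon lowers the price $M/T$ of each slot spent waiting.

Once the horizon is long, we can identify the constant.

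**Theorem 2 (Exact constant).** Let Assumption 2 hold with $K=\infty$, let $T\ge M^2$, and define
$$\Gamma=\max_{0\le x\le1}\frac{|g'(x)|\,(|g'(x)|-c)}{g''(x)},\qquad \Lambda=\log^2M+\tfrac12\log T .$$

(a) $\mathcal R^{\mathrm{FTCL}}(T)\le\frac{q-1}{\log q}\,\Gamma\Lambda+C(1+\log M)^{3/2}$.

(b) $\mathcal R^*(T)=(1+o(1))\,\Gamma\Lambda$ as $T\to\infty$, uniformly over $1\le M\le\sqrt T$.

Here $\Gamma>0$, since $|g'(0)|>1>c$. For example, $g(\alpha)=(1-\alpha)^2$ gives $\Gamma=2-c$. We do not determine the leading constant for short horizons.

### 4.2 Average Regret and the Role of the Horizon

**Theorem 3 (Average regret).** For every set of levels, $\inf_{\mathcal P}\overline{\mathcal R}^{\mathcal P}(T)\asymp Q$, and FTCL attains this order.

This explains Theorem 1. Viewed as a function of $\mu$, the regret of a layer has a peak of height $H$ near its threshold, and total area $Q$. With two levels, all the peaks coincide. With many levels, they lie at different rates.

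**Theorem 4 (Unknown horizon).** If a policy acts in the first $T$ slots without knowing whether the horizon is $T$ or $2T$, then
$$\mathcal R^{\mathcal P}(T)+\mathcal R^{\mathcal P}(2T)\gtrsim\frac MK+\frac{M^2}T .$$

This applies to RR, FTPL and W-FTPL. Each has regret of order at least $M$ at some horizon $T\asymp M$, however many levels are available. For $K=2$, the proof shows this at the fixed rate $\mu=c+3/(4b)$ when $T=bM$ for a large constant $b$. The polylogarithmic bound of [1, Theorem 2(c)] should therefore be read as a statement about horizons long enough for the oracle to fetch the level with the lowest cost per slot.

## 5. Proof of theorems

### 5.1 Proof of Theorem 1(a)

Fix a policy, and write $\ell(\mu)$ for the regret $\ell_x$ of a given layer under $\mathrm{Ber}(\mu)$ arrivals. For a fixed $\delta>0$, call the layer *interior* if $2\delta\le\theta\le1-2\delta$. An interior layer has $c\le s\le S$.

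Let $\tau$ be the number of slots that pass before the layer is first hosted, with $\tau=T$ if it never is. This is a stopping time, and $T-N\ge\tau$. By (1), for $0<u\le\delta$,
$$\ell(\theta+u)\ge su\,\mathbb E_{\theta+u}[\tau],\qquad \ell(\theta-u)\ge\min\{suT,M\}\,\mathbb P_{\theta-u}(\tau<T).\tag{2}$$

Let $1-o_t(u)$ be the total variation distance between $t$ samples from $\mathrm{Ber}(\theta+u)$ and $t$ samples from $\mathrm{Ber}(\theta-u)$. The decision in slot $t+1$ is a test between these two laws, so
$$\ell(\theta+u)+\ell(\theta-u)\ge su\sum_{t=0}^{T-1}o_t(u).\tag{3}$$

**Lemma 2.** For an interior layer and $0<u\le\delta/(2\sqrt n)$,
$$\ell(\theta+u)+\ell(\theta-u)\ge cuT/2.$$
Consequently $\sup_\mu\ell(\mu)\gtrsim H$ and $\int_0^1\ell(\mu)\,d\mu\gtrsim T/n$.

*Proof.* By (F1), $\mathrm{kl}(\theta+u,\theta-u)\le4u^2/\delta$. Hence (F3) gives $o_t(u)\ge1/2$ for $t\le n$. For a long horizon, (3) now proves the inequality.

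For a short horizon, $M\ge\varepsilon n=H\ge uT$. The event $E=\{\tau<n\}$ depends on at most $n$ arrivals. By (2),
$$\ell(\theta-u)\ge cuT\,\mathbb P_{\theta-u}(E).$$
At rate $\theta+u$, there are two possibilities on $E^c$. If the layer is never hosted, it loses $suT$. If it is fetched, it loses at least $\varepsilon n\ge uT$ by (1). Hence
$$\ell(\theta+u)\ge cuT\,\mathbb P_{\theta+u}(E^c).$$
The two probabilities sum to at least $1/2$.

The last two claims follow by taking the largest $u$ and by integrating over $u$. ∎

**Lemma 3.** Let $M_0=\min\{M,\sqrt T\}$. For every $\gamma\in(0,1)$ there is $C=C(\gamma,\delta,c,S)$ such that every interior layer satisfies
$$\int_{\theta-\delta}^{\theta+\delta}\ell(\mu)\,d\mu\ge(1-\gamma)\,s\,\theta(1-\theta)\big(\log^2M_0+\tfrac12\log T\big)-C .$$

*Proof.* Put $v=\theta(1-\theta)$. We treat two disjoint ranges of rates.

*Rates near the threshold.* The likelihood ratio test between $\theta+u$ and $\theta-u$ compares the sample mean with a cutoff $\theta+O(u^2)$. The Berry–Esseen theorem therefore gives
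$$o_t\big(z\sqrt{v/t}\big)\to2\Phi(-z)\qquad(t\to\infty),$$
uniformly over interior $\theta$ and bounded $z>0$. Here $\Phi$ is the standard normal distribution function. Since $\int_0^\infty2z\Phi(-z)\,dz=\frac12$, there is a constant $C_1$ such that
$$\int_0^{\delta/M_0}u\,o_t(u)\,du\ge(1-\gamma)\frac v{2t}\qquad\text{for all }t\ge C_1M_0^2 .$$
Summing over these $t$ in (3) gives
$$\int_{|\mu-\theta|\le\delta/M_0}\ell(\mu)\,d\mu\ge(1-\gamma)\frac{sv}2\log T-C(1+\log M_0).\tag{4}$$

*Rates farther away.* By (F1), we can choose $\delta_1\in(0,\delta]$ so that
$$\mathrm{kl}(\theta+u,\theta-\gamma u)\le(1+\gamma)^3\frac{u^2}{2v}\qquad(0<u\le\delta_1).$$
Let $D\ge\max\{e,\delta/\gamma\}$ be a large constant, and put $\zeta=(1-\gamma)/(1+\gamma)^3$. For $D/M_0\le u\le\delta_1$ and $\lambda=\log(M_0u)$, we claim that
$$\ell(\theta+u)+\gamma\,\ell(\theta-\gamma u)\ge\frac{2\zeta sv\lambda}u.\tag{5}$$

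Since $2\zeta v\le1$, we may assume that the left side is at most $s\lambda/u$. Let $p_+$ and $p_-$ be the probabilities of $\{\tau<T\}$ at the rates $\theta+u$ and $\theta-\gamma u$. Because $T\ge M_0^2$, (2) gives
$$\ell(\theta+u)\ge suM_0^2(1-p_+),\qquad \ell(\theta-\gamma u)\ge c\gamma M_0\,p_- .$$
It follows that
$$1-p_+\le\lambda e^{-2\lambda},\qquad p_-\le\frac S{c\gamma^2}\lambda e^{-\lambda}.$$
As $\lambda\ge\log D$, for large enough $D$ inequality (F4) yields
$$\mathbb E_{\theta+u}[\tau]\;\mathrm{kl}(\theta+u,\theta-\gamma u)\ge p_+\log\frac1{p_-}-\log2\ge(1-\gamma)\lambda .$$
The first inequality in (2) now proves (5).

Integrate (5) over $u$. The left side becomes the integral of $\ell$ over two intervals outside the range in (4). The right side becomes
$$\zeta sv\big(\log^2(M_0\delta_1)-\log^2D\big)\ge\zeta sv\log^2M_0-C(1+\log M_0).$$
If the range of $u$ is empty, then $M_0$ is bounded and this last lower bound holds trivially.

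Add (4), and absorb $C\log M_0$ into $\gamma sv\log^2M_0$ plus a constant. Since $\zeta\to1$ as $\gamma\to0$, the lemma follows on starting from a smaller $\gamma$. ∎

*Proof of Theorem 1(a).* Since $\int s=1$ and $s\le S$, the layers with $s\ge1-\eta/2$ have measure at least $\eta/(2S)$. Their thresholds lie in $[c/S,\,1-\eta/2]$, so they are interior for $\delta=\frac12\min\{c/S,\eta/2\}$.

For each such layer, Lemma 2 gives $\int\ell\,d\mu\gtrsim T/n\ge1$. Since $M_0\ge\sqrt M$, Lemma 3 gives $\int\ell\,d\mu+C\gtrsim\log^2M+\log T$. Together these imply $\int\ell\,d\mu\gtrsim Q$. By Lemma 1,
$$\mathcal R^{\mathcal P}(T)\ge\overline{\mathcal R}^{\mathcal P}(T)\gtrsim Q.\tag{6}$$

If $K<\infty$, all layers between two consecutive levels have the same threshold and the same function $\ell$. One such cell consists of interior layers and has length at least $\eta/(2SK)$. Lemmas 1 and 2 then give $\mathcal R^{\mathcal P}(T)\gtrsim H/K$. ∎

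### 5.2 Proof of Theorem 1(b)

FTCL never hosts a layer with $\theta\ge1$, and such a layer has $\ell_x=0$. Fix a layer with $\theta<1$, and define the good and bad events of review $k$ by
$$(G_k,B_k)=\begin{cases}(\{L_k>\theta\},\ \{U_k\le\theta\})&\text{if }\Delta>0,\\ (\{U_k\le\theta\},\ \{L_k>\theta\})&\text{if }\Delta\le0.\end{cases}$$
A correctly placed layer can become misplaced at review $k$ only on $B_k$. Let $w_k=\sqrt{(1+\beta_k)/t_k}$.

**Lemma 4.** $\mathbb P(B_k)\le e^{-\beta_k-2t_k\Delta^2}$ and $\mathbb P(G_k^c)\le e^{1-\Delta^2/w_k^2}$.

*Proof.* On $B_k$, the threshold lies between $\mu$ and $\hat\mu_k$, and $t_k\mathrm{kl}(\hat\mu_k,\theta)\ge\beta_k$. By (F1), $t_k\mathrm{kl}(\hat\mu_k,\mu)\ge\beta_k+2t_k\Delta^2$. The deviation has a fixed direction, so (F2) gives the first bound.

By (F1), both $L_k$ and $U_k$ are within $b=\sqrt{\beta_k/(2t_k)}$ of $\hat\mu_k$. Hence $G_k^c$ requires a one-sided deviation of at least $|\Delta|-b$. Since $((|\Delta|-b)^+)^2\ge\Delta^2/2-b^2$, (F2) gives $\mathbb P(G_k^c)\le e^{\beta_k-t_k\Delta^2}$. Now use $p\le p^{1/(1+\beta_k)}$ for $p\in[0,1]$. ∎

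Let $\varphi(z)=e^{-z^2/2}$. We call $h\varphi(\Delta/w)$ a *bump* of height $h$, width $w$ and area $hw$.

**Lemma 5.** Under FTCL, $\ell_x$ is at most a sum of bumps whose heights and widths do not depend on $x$ or $\nu$. Their total height is $O(H)$ and their total area is $O(Q)$.

*Proof.* *Case 1 (long horizon).* If $\Delta\le0$, every fetch occurs on some $B_k$. If $\Delta>0$, every eviction does, so $F\le1+\sum_k\mathbf 1_{B_k}$, and also $M-\varepsilon N=\varepsilon W$. In both cases,
$$\ell_x\le(s|\Delta|+\varepsilon)\,\mathbb EW+M\sum_k\mathbb P(B_k).\tag{7}$$
Let $E_k$ be the event that the layer is misplaced just after review $k$. Then $E_k\subset G_k^c$, and
$$\mathbb EW\le1+\sum_k(t_{k+1}-t_k)\,\mathbb P(E_k).\tag{8}$$

*Case 2 (short horizon).* The layer is fetched at most once, after fewer than $n$ slots, and is never evicted. If $\Delta\le0$, this gives
$$\ell_x\le(s|\Delta|T+\varepsilon n)\sum_k\mathbb P(B_k).$$
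If $\Delta>0$, let $V$ count the slots up to $t_J$ in which the layer is not hosted. Then
$$W\le V+T\mathbf 1_{G_J^c},\qquad MF-\varepsilon N\le\varepsilon V,\qquad \mathbb EV\le1+\sum_k(t_{k+1}-t_k)\,\mathbb P(G_k^c).$$

*Summation.* We have $qt_k\le t_{k+1}\le2t_k$ and $t_J<n\le2t_J$. Hence $t_k\le nq^{k-J}$ and $\beta_k\le2\log(n/t_k)\le2(J-k+1)$. Therefore
$$\sum_k(1+\beta_k)\sqrt{t_k/n}\lesssim1.\tag{9}$$
For a long horizon, $t_k\ge q^k$ gives
$$\sum_k\big(\beta_k+\tfrac12\big)\le\frac{\log^2M+\frac12\log T}{\log q}+\log M+\tfrac12.\tag{10}$$
For a short horizon, $J\lesssim1+\log M$. Thus $\sum_k(1+\beta_k)\lesssim Q$ in both cases.

Up to constants, Cases 1 and 2 bound $\ell_x$ by the sum of the terms in the table below. Each term is at most a constant times the stated bump, by Lemma 4, $|\Delta|\le1$, and $|\Delta|e^{-\Delta^2/w^2}\le w\varphi(\Delta/w)$. The last two columns bound the sums over $k$ up to constants, using (9) and the geometric growth of $t_k$.

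| Term | Height | Width | Total height | Total area |
|---|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ | $1$ |
| $t_k\lvert\Delta\rvert\,\mathbb P(G_k^c)$ | $t_kw_k$ | $w_k$ | $\sqrt n$ | $Q$ |
| $\varepsilon t_k\mathbb P(G_k^c)$ | $\varepsilon t_k$ | $w_k$ | $\varepsilon n$ | $\varepsilon\sqrt n$ |
| Long: $M\mathbb P(B_k)$ | $\min\{M,\sqrt{t_k}\}$ | $t_k^{-1/2}$ | $\sqrt n$ | $1+\log M$ |
| Short: $T\lvert\Delta\rvert\,\mathbb P(G_J^c)$ | $Tw_J$ | $w_J$ | $H$ | $T/n$ |
| Short: $(T\lvert\Delta\rvert+H)\mathbb P(B_k)$ | $Tt_k^{3/2}/n^2$ | $t_k^{-1/2}$ | $H$ | $T/n$ |

Finally, $\sqrt n\le H$, $\varepsilon n\le H$ and $\varepsilon\sqrt n\le T/n$. ∎

*Proof of Theorem 1(b).* Lemma 1 holds with equality for FTCL, and Lemma 5 gives $\ell_x\lesssim H$ for every layer. ∎

### 5.3 Proof of Theorem 1(c)

**Lemma 6.** Under Assumption 2, for all $\mu$ and all $w>0$,
$$\int_0^1\varphi(\Delta(x)/w)\,dx\lesssim w+1/K .$$

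*Proof.* Suppose that $x<x'$ and $|\Delta(x)|,|\Delta(x')|\le y$. Then
$$s(x)-s(x')=\frac{s(x)s(x')}{c+\varepsilon}\big(\theta(x')-\theta(x)\big)\le\frac{2S^2y}c .$$
By the mean value theorem, $s(x)=-g'(\xi)$ for some $\xi$ within $1/(K-1)$ of $x$, and likewise for $x'$. Hence
$$s(x)-s(x')\ge(\min g'')\Big(x'-x-\frac2{K-1}\Big).$$
The set $\{x:|\Delta(x)|\le y\}$ therefore has measure $O(y+1/K)$. To conclude, write $\varphi(\Delta/w)=\int_0^\infty\mathbf 1\{|\Delta|\le wz\}\,z\varphi(z)\,dz$ and integrate over $x$. ∎

*Proof of Theorem 1(c).* By Lemma 6, a bump of height $h$ and width $w$ contributes $O(hw+h/K)$ to $\int\ell_x\,dx$. Lemmas 1 and 5 give $\mathcal R^{\mathrm{FTCL}}(T)\lesssim Q+H/K$. ∎

### 5.4 Proof of Theorem 2(a)

Here $s=-g'$ and $\theta'=\theta g''/s$. Thus $s\,dx=f(\theta)\,d\theta$, where $f=s^2/(\theta g'')$ on the range of $\theta(\cdot)$ and $f=0$ elsewhere. We have $f\le f_0:=S^3/(c\min g'')$. On the range of $\theta(\cdot)$,
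$$f(\theta)\,\theta(1-\theta)=\frac{s(s-c-\varepsilon)}{g''}\le\Gamma.\tag{11}$$

Apply (7) and (8), and use Lemma 6 for the first, third and fourth rows of the table in Lemma 5. This gives
$$\mathcal R^{\mathrm{FTCL}}(T,\nu)\le\sum_k(t_{k+1}-t_k)\int s|\Delta|\,\mathbb P(E_k)\,dx+C(1+\log M).\tag{12}$$
We split the pairs $(k,x)$ into two cases.

*Case 1 ($\beta_k>0$ and $\Delta\le0$).* Here $E_k\subset G_k^c\cap\bigcup_{j\le k}B_j$. The union has probability at most $\sum_{j\le k}\sqrt{t_j}/M\lesssim e^{-\beta_k}$. Taking the geometric mean with the bound on $\mathbb P(G_k^c)$ gives
$$\mathbb P(E_k)\lesssim e^{-\beta_k/2}\varphi(\Delta/w_k).$$
Since $|\Delta|\varphi(\Delta/w)\lesssim w\varphi(\Delta/(2w))$, Lemma 6 shows that review $k$ contributes at most a constant times
$$t_kw_k^2e^{-\beta_k/2}=(1+\beta_k)e^{-\beta_k/2}\lesssim1 .$$
Only $O(1+\log M)$ reviews have $\beta_k>0$, so this case contributes $O(1+\log M)$.

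*Case 2 ($\beta_k=0$ or $\Delta>0$).* After review $k$ we have $m\ge L_k$, with equality if $\beta_k=0$. Hence $E_k$ forces $\theta$ to lie between $L_k$ and $\mu$.

Put $v=\max\{\mu(1-\mu),\Gamma/f_0\}$. By (11), $vf(\theta)\le\Gamma+f_0|\mu-\theta|$ on $[0,1]$. The integral in (12) over the layers of this case is therefore at most
$$\mathbb E\int_{L_k}^{\mu}f(\theta)(\mu-\theta)\,d\theta\le\frac\Gamma{2v}\mathbb E(\mu-L_k)^2+C\,\mathbb E|\mu-L_k|^3.\tag{13}$$

Let $Y=|\hat\mu_k-\mu|+\sqrt{\beta_k/(2t_k)}$. By (F2), $\mathbb EY^3\lesssim w_k^3$. Every $p\in[L_k,\hat\mu_k]$ lies within $Y$ of $\mu$, so $p(1-p)\le v+Y$. The integral formula in (F1) then gives
$$(\hat\mu_k-L_k)^2\le2(v+Y)\beta_k/t_k .$$
We also have $\mathbb E(\hat\mu_k-\mu)^2\le v/t_k$ and $\hat\mu_k-L_k\le\sqrt{\beta_k/(2t_k)}$. Expanding the square yields
$$\mathbb E(\mu-L_k)^2\le\frac{v(1+2\beta_k)+C\sqrt{\beta_k}}{t_k}+Cw_k^3 .$$
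By (13), review $k$ contributes at most
$$\frac{t_{k+1}-t_k}{t_k}\Big[\Gamma\big(\beta_k+\tfrac12\big)+C\sqrt{\beta_k}+C(1+\beta_k)^{3/2}t_k^{-1/2}\Big].$$

The prefactor is at most $\min\{1,\,q-1+1/t_k\}$. Recall that $\beta_k\le\log M$, that $t_k\ge q^k$, and that only $O(1+\log M)$ of the $\beta_k$ are nonzero. All terms other than $(q-1)\Gamma(\beta_k+\frac12)$ thus sum to $O((1+\log M)^{3/2})$. Inequality (10) completes the proof. ∎

### 5.5 Proof of Theorem 2(b)

As $T\to\infty$, we have $(1+\log M)^{3/2}=o(\Lambda)$ uniformly in $M$. The upper bound follows from part (a), since $q$ can be fixed arbitrarily close to $1$.

For the lower bound, fix $\gamma\in(0,\frac12)$. Choose a closed interval $X\subset[0,1)$ of positive length on which $s(s-c)/g''\ge(1-\gamma)\Gamma$. Since $\varepsilon\le T^{-1/2}$, the interval $I=\theta(X)$ converges to a nondegenerate compact subinterval of $(0,1)$, uniformly in $M$.

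We can thus fix $\delta>0$ such that, for all large $T$, every layer in $X$ is interior and $2\delta\le\gamma|I|$. By (11), also $f(\theta)\theta(1-\theta)\ge(1-2\gamma)\Gamma$ on $I$ for large $T$.

Integrate Lemma 1 over the Bernoulli rates within $\delta$ of $I$, and apply Lemma 3 with $M_0=M$. Every policy satisfies
$$(1+\gamma)|I|\,\mathcal R^{\mathcal P}(T)\ge(1-\gamma)\Lambda\int_Xs\,\theta(1-\theta)\,dx-C\ge(1-\gamma)(1-2\gamma)\Gamma\Lambda|I|-C .$$
Let $T\to\infty$ and then $\gamma\to0$. ∎

### 5.6 Proof of Theorem 3

The lower bound is (6). For the upper bound, a bump of area $hw$ has integral at most $\sqrt{2\pi}\,hw$ over $\mu$. By Lemma 5, $\int_0^1\ell_x\,d\mu\lesssim Q$ for every layer. Integrate over $x$ and use Lemma 1. ∎

### 5.7 Proof of Theorem 4

Take a layer that is interior for horizon $T$. Its thresholds for the two horizons are $(c+\varepsilon)/s$ and $(c+\varepsilon/2)/s$. For $\mu$ in the middle third of the interval between them, the two gaps have opposite signs, and both satisfy $s|\Delta|\ge\varepsilon/6$.

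In each of the first $T$ slots, the layer is then misplaced for one of the two horizons. Its two regrets therefore sum to at least $M/6$, on an interval of rates of length at least $\varepsilon/(6S)$. As in Section 5.1, integrating over rates and interior layers gives the term $M\varepsilon=M^2/T$, and the largest interior cell gives the term $M/K$. ∎

## 6. Appendix

*Proof of Lemma 1.* We have $g(\rho)\ge\bar g(\rho)=1-\int_0^\rho s$, and $\rho_t$ is independent of $r_t$. The expected cost of the policy is therefore at least
$$\mu T+\int_0^1\mathbb E\big[(c-s\mu)N+MF\big]\,dx,$$
with equality if $g=\bar g$ at all levels used.

Replacing $(\mathcal A,g)$ by $([0,1],\bar g)$ does not change the oracle's minimum. Its cost is thus $\mu T-T\int_0^1s\Delta^+dx$. Subtract, and use $c-s\mu=-s\Delta-\varepsilon$ and $T\Delta^+-\Delta N=|\Delta|W$. ∎

The following standard facts were used.

**(F1)** We have
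$$\mathrm{kl}(p,p')=\int_{p'}^p\frac{p-u}{u(1-u)}\,du\ge2(p-p')^2 .$$
Splitting the integral shows that $\mathrm{kl}(p,\mu)\ge\mathrm{kl}(p,\theta)+\mathrm{kl}(\theta,\mu)$ whenever $\theta$ lies between $p$ and $\mu$.

**(F2)** (Hoeffding [13, Theorem 1].) Let $\hat\mu$ be the average of $t$ i.i.d. variables in $[0,1]$ with mean $\mu$. For $y\ge0$,
$$\mathbb P\big(\hat\mu\ge\mu,\ t\,\mathrm{kl}(\hat\mu,\mu)\ge y\big)\le e^{-y},$$
and likewise for $\hat\mu\le\mu$. In particular, a one-sided deviation of at least $u\ge0$ has probability at most $e^{-2tu^2}$.

**(F3)** (Pinsker.) The total variation distance between $t$ samples from $\mathrm{Ber}(p)$ and $t$ samples from $\mathrm{Ber}(p')$ is at most $\sqrt{t\,\mathrm{kl}(p,p')/2}$.

**(F4)** (Wald's identity and data processing; see [14, Lemma 1].) For Bernoulli observations, a bounded and possibly randomized stopping time $\tau$, and an event $E$ determined at time $\tau$,
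$$\mathbb E_p[\tau]\,\mathrm{kl}(p,p')\ge\mathrm{kl}\big(\mathbb P_p(E),\mathbb P_{p'}(E)\big)\ge\mathbb P_p(E)\log\frac1{\mathbb P_{p'}(E)}-\log2 .$$
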